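\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{A Polynomial-Time, Linear-Memory Method for Conic Convex Programming with Projection and Proximal Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm, LMCC, for conic convex programs
\[
\min\{\rho(x)+\gamma(x):\ Ax-b\in\cK,\ x\in\chi\},\qquad A\in\R^{m\times n}.
\]
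The closed convex cone $\cK$ is accessed only through projections. The convex function $\rho$ and the compact convex set $\chi$ are accessed only through proximal steps, which also return the value of $\rho$. Oracle answers are reproducible and have any requested precision. Suppose that the problem is feasible, its data are bounded by $\Omega$, and $\gamma$ is affine, and let $L=\log((n+m)\Omega/\epsilon)$. With probability at least $1-\epsilon$, LMCC finds a point within $\epsilon$ of an $\epsilon$-feasible and $\epsilon$-optimal point, in time \emph{polynomial} in $n$, $m$ and $L$, using $\cO((n+m)L)$ bits of memory. This is the space taken by a constant number of iterates. When $\cK$ is a product of cones, $m$ can be replaced in the memory bound by the largest dimension of a factor. For a general convex $\gamma$ with a Lipschitz gradient, and a multiplier of norm at most $\Omega$, we need $\cO((n+m)L)$ bits and $\cO(\epsilon^{-1/2})$ gradient evaluations, each followed by polynomial work. The main tool is a short sequence of noisy projections whose output reflects the shape of a convex body, however ill conditioned the body is.
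\end{abstract}

\section{Introduction}
This paper is about the memory needed to solve the conic convex program
\begin{equation}\label{eq:P}
(P):\quad \min\{\rho(x)+\gamma(x):\ Ax-b\in\cK,\ x\in\chi\}
\end{equation}
to high accuracy. Here $\rho$ is a closed convex function on $\R^n$, $\gamma$ is convex with an $L_\gamma$-Lipschitz gradient, $\chi\subset\operatorname{dom}\rho$ is compact and convex, and $A\in\R^{m\times n}$. The cone $\cK=\cK_1\times\dots\times\cK_q$ is a product of $q\ge1$ closed convex cones $\cK_i\subset\R^{m_i}$. We write $(A_i,b_i)$ for the corresponding blocks of $(A,b)$, $\bar m:=\max_i m_i$, $p:=\rho+\gamma$, and $p^*$ for the optimal value. Following Aybat and Iyengar~\cite{AI13}, we suppose that one can project onto the cones and solve
\begin{equation}\label{eq:prox}
\min_{x\in\chi}\big\{\lambda\rho(x)+\tfrac12\norm{x-z}^2\big\}
\end{equation}
for any $z\in\R^n$ and $\lambda\ge0$. No barrier or other description of $\cK$, $\rho$ or $\chi$ is available.

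There are two standard ways to solve $(P)$. First-order methods, such as the ALCC algorithm of~\cite{AI13}, store a few vectors and need about $1/\epsilon$ projections to reach accuracy $\epsilon$. Cutting plane methods depend on $\epsilon$ only through $\log(1/\epsilon)$, but they store a matrix. Aybat and Iyengar raised the question of how well first-order methods can perform on general conic problems. The known $1/\epsilon$ lower bounds use instances whose dimension grows with $1/\epsilon$, so they leave open the high-accuracy case. In that case, is a power of $1/\epsilon$ the price of not storing a matrix? For sets given by separation oracles, Blanchard~\cite{Bla24} proved that it is. We prove that for projection and proximal oracles it is not.

We count bits, because a single real register can encode a whole matrix.

\begin{assumption}\label{asp}
Problem $(P)$ is feasible, and we know a number $\Omega\ge1$ that bounds $\norm{A}$, $\norm{b}$, $\norm{\nabla\gamma(0)}$, $L_\gamma$, and the values of $\norm{x}$ and $|\rho(x)|$ on $\chi$. On rational inputs, oracles return
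\begin{enumerate}
\item[(i)] the minimizer $x$ of \eqref{eq:prox} and the value $\rho(x)$;
\item[(ii)] projections onto each $\cK_i$;
\item[(iii)] gradients of $\gamma$, and entries of $A$ and $b$.
\end{enumerate}
Answers are accurate to the requested number of binary places, and identical requests receive identical answers.
\end{assumption}

An entry of $A$ can be read from one matrix-vector product. Queries and answers count toward the memory, but the internal work of the oracles does not. A point $x\in\chi$ is an \emph{$\epsilon$-solution} if $p(x)\le p^*+\epsilon$ and $Ax-b$ is within distance $\epsilon$ of $\cK$. Since $\chi$ need not contain rational points, to \emph{compute} an $\epsilon$-solution means to output a vector within $\epsilon$ of one. As in~\cite{AI13}, a \emph{KKT point} is a vector $y^*$ in the dual cone $\cK^*$ such that $p(x)-\ip{y^*,Ax-b}\ge p^*$ for all $x\in\chi$.

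\subsection{Special cases}
The following problems are covered by our polynomial bounds.

\textbf{\emph{Intersections of convex sets:}}
Suppose $q$ compact convex sets in $\Omega$ times the unit ball of $\R^n$ are given by their projections. The method of cyclic projections stores one vector, but it can converge sublinearly even when $q=2$. Theorem~\ref{thm:core} minimizes the largest distance to the sets, to within $\epsilon$, in polynomial time and $\cO(n\log(nq\Omega/\epsilon))$ bits.

\textbf{\emph{Nonsmooth objectives with matrix inequalities:}}
Consider minimizing $\norm{x}_1$ over an $\ell_1$-ball subject to $q$ linear matrix inequalities. Then \eqref{eq:prox} is a shrinkage step, and a projection onto $\cK_i$ is an eigenvalue decomposition. Our bounds do not change if the norm or the semidefinite cones are replaced by any others with such routines.

\textbf{\emph{Composite smooth terms:}}
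Let $\gamma(x)=\psi(Cx)$, and suppose that oracle (i) is available for $\psi$ on a ball containing $C\chi$. Adding the variable $w=Cx$ moves $\gamma$ into $\rho$, and increases $n$ and $m$ by the number of rows of $C$. This covers convex quadratic objectives given in factored form.

\subsection{Notation}
The Euclidean norm and unit ball are $\norm{\cdot}$ and $\B$. For a closed convex set $S$, we denote the projection, distance function and support function by $\Pi_S$, $d_S$ and $\sigma_S$. The polar of $S$ is $S^\circ:=\{a:\sigma_S(a)\le1\}$. A symmetric convex body $Q$ is the unit ball of a norm $\norm{\cdot}_Q$. For a positive definite matrix $H$ we write $\norm{h}_H:=\ip{h,Hh}^{1/2}$.

\subsection{New results}
Let Assumption~\ref{asp} hold, let $\epsilon\in(0,\frac12]$, and put $L:=\lceil\log_2((n+m)\Omega/\epsilon)\rceil$. We prove the following.
\begin{enumerate}
\item[(a)] If $\gamma$ is affine, an $\epsilon$-solution can be computed with probability at least $1-\epsilon$, using $(nmL)^{\cO(1)}$ oracle calls and bit operations and $\cO((n+\bar m)L)$ bits of memory (Theorem~\ref{thm:main}). No constraint qualification, error bound or rank condition is needed. If there is a KKT point of norm at most $\Omega$, the solution also satisfies $|p(x)-p^*|\le\epsilon$.
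\item[(b)] For general $\gamma$, if there is a KKT point of norm at most $\Omega$, the same accuracy and probability are reached with $\cO((n+m)L)$ bits and $\cO(1+\Omega\sqrt{L_\gamma/\epsilon})$ gradient evaluations. Each evaluation is followed by $(nmL)^{\cO(1)}$ other calls and operations (Theorem~\ref{thm:smooth}).
\end{enumerate}
Up to a constant factor, the memory in (a) is that of one vector with $n+\bar m$ entries of $L$ bits. When $\cK$ has many factors, it is less than the space taken by one multiplier. The exponents in our time bounds are large, and we do not propose LMCC as a practical solver. We do not prove a polynomial bound when a nonlinear $\gamma$ is accessible only through its gradient.

LMCC never stores its preconditioner. It recomputes each entry from the current iterate and one random seed whenever the entry is needed. This requires a cheap way to generate vectors that span an ill-conditioned convex body in the correct proportions. A random walk would need the preconditioner in order to mix. Instead we alternate between adding noise, of geometrically decreasing size, and projecting onto a slowly \emph{inflating} copy of the body. The inflation makes each projection almost commute with translations that are small relative to the body. The distribution of the output is then almost invariant under these translations, so it cannot be thin in a direction in which the body is wide (Lemma~\ref{lem:sample}).

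\subsection{Previous work}
Aybat and Iyengar~\cite{AI13} solved $(P)$ with $\cO(\epsilon^{-1})$ projections and proximal steps, up to logarithmic factors, using an inexact augmented Lagrangian method with geometrically increasing penalties. The logarithmic factors can be removed~\cite{Xu21}; see~\cite{SGW26} for recent parameter-free methods for linear constraints. The order $\epsilon^{-1}$ is optimal when the dimension is allowed to grow with $1/\epsilon$~\cite{OX21,WS16}. Linear rates are known under regularity conditions, with constants that depend on the instance; see, e.g.,~\cite{DLY26}. The ellipsoid method~\cite{GLS} runs in polynomial time, but its memory is quadratic in $n$.

Woodworth and Srebro~\cite{WS19} asked how memory trades off against oracle calls in convex optimization. Marsden, Sharan, Sidford and Valiant~\cite{MSSV22} showed that linear memory is incompatible with the optimal number of subgradient calls, and stronger tradeoffs appear in~\cite{MNS26,YB26}. The recursive cutting plane method of~\cite{BZJ23} works in linear memory with $(\cO(\log\epsilon^{-1}))^n$ calls.

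The closest lower bound is Blanchard's~\cite[Theorem~2]{Bla24}. It concerns finding a point in a convex subset of the unit ball of $\R^n$ that contains a ball of radius $\epsilon$, given a separation oracle. For $n$ large, $n^{-1/2}\ge\epsilon\ge e^{-n^{o(1)}}$ and $\delta\in[0,\frac14]$, a randomized algorithm needs either $n^{1+\delta}$ bits or $n^{-2\delta}\epsilon^{-2(1-4\delta)+o(1)}$ calls. The hard sets are intersections of a ball, a half-space and cylinders, each of which has an explicit projection. There is no conflict with our results: that oracle returns only separating hyperplanes, and its answers may change over time. We use both the projections and their reproducibility.

The closest upper bound is due to Liu, Nguyen and Yang~\cite{LNY25}. They solve linear systems in polynomial time and linear space, whatever the condition number, and they apply this to linear programming through an interior point method. That route needs an explicit barrier. To our knowledge, no polynomial-time, linear-memory algorithm has been published for general cones, or even for two general convex sets given by projections.

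Several ingredients of LMCC are classical. The outer loop is Huard's method of centers~\cite{Hua67}. Enlarging a volume by moving toward a distant point is the idea behind Lenstra's rounding procedure~\cite{Len83}, and running the perceptron algorithm in an adapted metric follows~\cite{DV08}. The square-root stability of projections under perturbations of the set is well known~\cite{Dan74}. Our coupling argument is related to privacy amplification by iteration~\cite{FMTT18}, in which the noise of a contractive iteration absorbs a shift. The new ingredient is the inflating sequence of projections, which can absorb a shift exponentially longer than the final noise.

\section{Preliminaries}
Until the end of Section~\ref{sec:outer}, $d$ is the dimension, $q$ is the number of sets, and $L\ge\log_2(dq)$ is an integer precision parameter. Let $N$ be the least power of two with $N\ge(dL)^2$, so that $\log N=\cO(L)$. We take $L$ larger than a suitable absolute constant. Then each of the finitely many quantities below that is $\cO(dL)$ is at most $N/100$.

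\subsection{Computing in linear memory}
A number is \emph{short} if it is an integer multiple of $2^{-\cO(L)}$ with absolute value at most $2^{\cO(L)}$. A vector is short if its entries are. A procedure is \emph{lean} if it uses $(dqL)^{\cO(1)}$ bit operations and oracle calls and $\cO(dL)$ bits of memory. A bounded number of nested lean procedures is again lean. In particular, a list produced by a deterministic lean procedure need not be stored, since any item can be recomputed.

The first lemma is folklore; see~\cite{LNY25} for a faster randomized version.

\begin{lemma}\label{lem:solve}
Let $G\succeq2^{-\cO(L)}I$ be a $d\times d$ matrix whose entries are short and can be computed by a deterministic lean procedure. For any short $w$ and constant $a$, a deterministic lean procedure computes $G^{-1}w$ to within $2^{-aL}$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

We also use the hitting property of expander walks~\cite{AKS87}. The Margulis--Gabber--Galil graph on $(\Z/2^s\Z)^2$ is $8$-regular, and the neighbors of a vertex are found by a few additions. The nontrivial eigenvalues of its transition matrix are at most $\lambda=5\sqrt2/8$ in absolute value~\cite[\S8]{HLW06}. A walk with $J$ vertices and a uniform start stays in a set of density $\mu$ with probability at most $(\mu+\lambda(1-\mu))^J$~\cite[\S4.2]{Vad12}. Taking $\mu=5/8$ gives the following.

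\begin{lemma}\label{lem:expander}
Let $s,J=\cO(dL)$. A deterministic lean procedure maps a uniform seed $\omega$ of $\cO(dL)$ bits to strings $\omega_1,\dots,\omega_J\in\{0,1\}^s$ with the following property. For every set of density at least $3/8$ in $\{0,1\}^s$, the probability that no $\omega_j$ lies in the set is at most $0.96^J$.
\end{lemma}

\subsection{Projectable sets}
A closed convex set $S\subset\R^d$ is \emph{projectable} if, for every constant $a$, a deterministic lean procedure maps each short $z$ to a short vector within $2^{-aL}$ of $\Pi_S(z)$. Only finitely many values of $a$ will be used. Since projections are nonexpansive, an argument that is not short can first be rounded.

\begin{lemma}\label{lem:constraint}
Let $X\subset2^B\B$ be compact and convex, and let $z\in2^B\B$. Let $g$ be closed and convex on $X$, with $|g|\le2^B$ and $\min_Xg\le-2^{-B}$. Define
\[
x(\lambda):=\operatorname{argmin}\{\tfrac12\norm{x-z}^2+\lambda g(x):\ x\in X\}.
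\]
The projection of $z$ onto $\{x\in X:g(x)\le0\}$ can be found to within $2^{-B}$ by a bisection that evaluates $x(\lambda)$ and $g(x(\lambda))$, to $\cO(B)$ binary places, at $\cO(B)$ positive dyadic numbers $\lambda$ of $\cO(B)$ bits.
\end{lemma}

\begin{lemma}\label{lem:polar}
\begin{enumerate}
\item[(a)] Let $C\subset2^{\cO(L)}\B$ be projectable, let $s\in\R^d$ and $t>0$ be short, and suppose that $D:=C+t\B-s$ contains $2^{-\cO(L)}\B$. Then $D^\circ$ is projectable.
\item[(b)] Let $S$ be projectable with $2^{-\cO(L)}\B\subset S\subset2^{\cO(L)}\B$. Given a short $\theta$, a deterministic lean procedure finds a short $a\in S$ with $\ip{\theta,a}\ge\sigma_S(\theta)-1$.
\end{enumerate}
\end{lemma}
Both lemmas are proved in the appendix.

\subsection{Two geometric lemmas}
The next lemma explains the role of inflation. Its bound does not involve the length of the translation.

\begin{lemma}\label{lem:shift}
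Let $S$ be a closed convex set, and let $u\in S\cap(-S)$. Suppose $0\le\lambda'<\lambda$, $\alpha\in(0,1]$ and $0\le\eta\le\alpha(\lambda-\lambda')$. Then $v:=\eta u$ satisfies
\[
\norm{\Pi_{\lambda S}(z+v)-\Pi_{\lambda S}(z)-v}\le\sqrt{2\alpha}\;d_{\lambda'S}(z)\qquad\text{for all }z.
\]
\end{lemma}
\begin{proof}
Note that $0\in S$. Put $E:=\lambda S$, $E':=\lambda S-v$, $a:=\Pi_E(z)$ and $a':=\Pi_{E'}(z)=\Pi_{\lambda S}(z+v)-v$. Let $\bar z:=\Pi_{\lambda'S}(z)$ and $\Delta:=\norm{z-\bar z}$. Since $\lambda'+\eta\le\lambda$, we have $\bar z\in E\cap E'$. Hence $\norm{z-a}$ and $\norm{z-a'}$ are at most $\Delta$. By nonexpansiveness, so are $\norm{a-\bar z}$ and $\norm{a'-\bar z}$.

By convexity, $(1-\alpha)\lambda S+\alpha\lambda'S+\eta S\subset\lambda S$. Since $v$ and $-(1-\alpha)v$ lie in $\eta S$, this gives
\[
a+\alpha(\bar z-a)\in E',\qquad a'+\alpha(\bar z-a')\in E.
\]
Inserting these points in the variational inequalities for $a'$ and $a$ yields
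\[
\ip{z-a',a-a'}\le\alpha\ip{z-a',a-\bar z},\qquad \ip{z-a,a'-a}\le\alpha\ip{z-a,a'-\bar z}.
\]
Adding them, we obtain $\norm{a-a'}^2\le2\alpha\Delta^2$.
\end{proof}

We measure how central the origin is in a convex body $S$ by the volume of $S\cap(-S)$. Moving the origin toward a distant point of $S$ doubles this volume.

\begin{lemma}\label{lem:volume}
Let $S\subset\R^d$ be a convex body with $0$ in its interior, and let $Q:=S\cap(-S)$. Suppose $Y\in S$, $\norm{Y}_Q\ge4N$ and $e\in Q/N$. Put $c:=Y/N+e$ and $Q':=(S-c)\cap(c-S)$. Then $Q'\supset(1-3/N)Q$ and $\vol Q'\ge2\vol Q$.
\end{lemma}
\begin{proof}
For $u\in Q$ and $|\beta|\le1/N$,
\[
c\pm\big((1-\tfrac3N)u+\beta Y\big)=(\tfrac1N\pm\beta)Y+\big(e\pm(1-\tfrac3N)u\big)\in\tfrac2NS+(1-\tfrac2N)S=S.
\]
Thus $Q'$ contains $(1-3/N)Q+\beta Y$ for all such $\beta$. The five translates with $2N\beta\in\{0,\pm1,\pm2\}$ have disjoint interiors, because $\norm{Y}_Q/(2N)\ge2$. Finally, $5(1-3/N)^d\ge2$.
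\end{proof}

\section{LMCC Algorithm}
We will reduce $(P)$ to problems of the form
\begin{equation}\label{eq:core}
F^*:=\min_{x\in\R^d}F(x),\qquad F(x):=\max_{1\le i\le q}d_{C_i}(A_ix-b_i).
\end{equation}
In \eqref{eq:core}, the sets $C_i\subset2^L\B\subset\R^d$ are nonempty and projectable. The entries of $A_i\in\R^{d\times d}$ and $b_i\in\R^d$ are short and can be read on request, and $\norm{A_i},\norm{b_i}\le2^L$. We require $A_1=I$ and $b_1=0$, so that $F$ has bounded level sets. Blocks of smaller dimension, including the variable $x$, are padded with zeros.

Sections~\ref{sec:sample} and~\ref{sec:span} construct a list of points that spans a projectable body. Section~\ref{sec:outer} applies this to the polars of the constraint sets in order to solve \eqref{eq:core}, and Section~\ref{sec:conic} returns to $(P)$.

\subsection{Sampling by noisy projections}\label{sec:sample}
Let $r\le R$ be short powers of two, and let $S$ be projectable with $r\B\subset S\subset2R\B$. Put $\nu:=N^7$ and $\tau_j:=2RN^{-j}$, and let $k$ be the least integer with $\sqrt d\,\nu\tau_k\le r$. Then $k=\cO(L/\log N)$. For $1\le j\le k$, let $\pi_j(z)$ be a point of the grid $\tau_j\Z^d$ within $\sqrt d\,\tau_j$ of $\Pi_{(j/k)S}(z)$, computed by a deterministic lean procedure.

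Given $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_j\in\{0,\dots,\nu-1\}^d$, define
\begin{equation}\label{eq:chain}
z_0:=0,\qquad z_j:=\pi_j(z_{j-1})+\tau_j\xi_j\quad(1\le j\le k),\qquad \textsc{Sample}(S,\xi):=z_k/2.
\end{equation}
The string $\xi$ has $7dk\log_2N=\cO(dL)$ bits, and \textsc{Sample} is lean.

\begin{lemma}\label{lem:sample}
Let $Q:=S\cap(-S)$. The point $Y=\textsc{Sample}(S,\xi)$ always lies in $S$. If $\xi$ is uniform, then
\[
\Pr\big[\,|\ip{\theta,Y}|\ge N^{-7}\sigma_Q(\theta)\,\big]\ge3/8\qquad\text{for every }\theta\in\R^d.
\]
\end{lemma}
\begin{proof}
By construction,
\begin{equation}\label{eq:near}
d_{(j/k)S}(z_j)\le\sqrt d\,\nu\tau_j\qquad(0\le j\le k).
\end{equation}
Hence $z_k\in S+r\B\subset2S$, and $Y\in S$.

Fix $\theta$. Choose $u\in Q$ with $\ip{\theta,u}=\sigma_Q(\theta)$, and put $v:=N^{-6}u$. Choose $v_j\in\tau_j\Z^d$ with $\norm{v_j-v}\le\sqrt d\,\tau_j$, taking $v_0=0$. We construct a second copy $(z'_j)$ of the chain \eqref{eq:chain} such that, with probability at least $3/4$, $z'_j=z_j+v_j$ for all $j$.

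This relation holds for $j=0$. Suppose that it holds for $j-1$, and define
\[
e_j:=\pi_j(z'_{j-1})-\pi_j(z_{j-1})-v_j\in\tau_j\Z^d.
\]
Apply Lemma~\ref{lem:shift} at $z_{j-1}$ with $\lambda=j/k$, $\lambda'=(j-1)/k$, $\alpha=N^{-5}$ and $\eta=N^{-6}$. This is allowed because $k\le N$. Using \eqref{eq:near} and the nonexpansiveness of the projection, we get
\[
\norm{e_j}\le\sqrt{2N^{-5}}\,\sqrt d\,\nu\tau_{j-1}+\norm{v_{j-1}-v}+\norm{v_j-v}+2\sqrt d\,\tau_j\le2\sqrt d\,N^{-3/2}\nu\tau_j.
\]
Drive the second copy by $\xi'_j:=(\xi_j-e_j/\tau_j)\bmod\nu$, reduced coordinatewise. If the relation has already failed, use $\xi_j':=\xi_j$. In both cases $\xi'_j$ is uniform given the past, so the two chains have the same law.

If no coordinate wraps around modulo $\nu$, then $z'_j=z_j+v_j$. A wrap has conditional probability at most $\norm{e_j}_1/(\nu\tau_j)\le2dN^{-3/2}$. Since $kd\le N/100$, the probability of a wrap at any step is less than $1/4$.

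We have $\sqrt d\,\tau_k\norm{\theta}\le r\norm{\theta}/\nu\le N^{-7}\sigma_Q(\theta)$. Therefore, with probability at least $3/4$,
\[
\ip{\theta,z'_k-z_k}=\ip{\theta,v_k}\ge(N^{-6}-N^{-7})\sigma_Q(\theta)\ge\tfrac12N^{-6}\sigma_Q(\theta).
\]
On this event, one of $|\ip{\theta,z_k}|$ and $|\ip{\theta,z'_k}|$ is at least $\frac14N^{-6}\sigma_Q(\theta)$. These two variables have the same law, so each is that large with probability at least $3/8$. The claim follows because $N\ge8$.
\end{proof}

\subsection{Spanning a convex body}\label{sec:span}
Lemma~\ref{lem:sample} controls only the symmetric part of a body, so we must also find a good center. In addition, one seed must work for every body that LMCC might encounter.

Let $\cP$ be a fixed family of $2^{\cO(dL)}$ projectable sets, each with a fixed projection procedure and with $2r\B\subset P\subset R\B$. Fix a grid of short vectors that has a point within $r/N$ of every point of $R\B$. For $P\in\cP$ and a grid point $c$, put $Q_c:=(P-c)\cap(c-P)$. Call $(P,c)$ \emph{admissible} if $Q_c\supset r\B$. In that case, define
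\[
Y_j:=\textsc{Sample}(P-c,\omega_j)\in P-c\qquad(1\le j\le J),
\]
where $\omega_1,\dots,\omega_J$ come from the seed $\omega$ as in Lemma~\ref{lem:expander}.

\begin{lemma}\label{lem:seed}
There is $J=\cO(dL)$ such that, with probability at least $1-2^{-dL}$ over $\omega$,
\begin{equation}\label{eq:good}
N^{-8}Q_c\subset\conv\{\pm Y_1,\dots,\pm Y_J\}\qquad\text{for all admissible }(P,c).
\end{equation}
\end{lemma}
\begin{proof}
Take a net of the unit sphere with mesh $N^{-8}r/(4R)$. There are $2^{\cO(dL)}$ triples $(P,c,\theta')$ with $(P,c)$ admissible and $\theta'$ in the net. For each triple, Lemmas~\ref{lem:expander} and~\ref{lem:sample} show that $\max_j|\ip{\theta',Y_j}|\ge N^{-7}\sigma_{Q_c}(\theta')$, except with probability $0.96^J$. For a suitable $J=\cO(dL)$, this holds for all triples with the stated probability.

Let $\theta$ be any unit vector, and let $\theta'$ be the nearest point of the net. The points $Y_j$ and the set $Q_c$ lie in $2R\B$, and $\sigma_{Q_c}(\theta)\ge r$. Hence
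\[
\max_j|\ip{\theta,Y_j}|\ge N^{-7}\sigma_{Q_c}(\theta)-N^{-8}r\ge N^{-8}\sigma_{Q_c}(\theta).
\]
This inequality between support functions is \eqref{eq:good}.
\end{proof}

We call $\omega$ \emph{good} if \eqref{eq:good} holds. The procedure \textsc{Span} in Figure~\ref{fig:span} is deterministic given $\omega$. Besides temporary work space, it stores only $\omega$ and $c$.

\begin{figure}[ht]
\hrule\smallskip
\textbf{Procedure} $\textsc{Span}(P,\omega)$
\smallskip\hrule
\begin{enumerate}\itemsep0pt
\item Set $c\gets0$.
\item Let $G:=\sum_jY_jY_j^T$, where the $Y_j$ are the samples for $(P,c)$. For each $j$ and each sign:
\begin{enumerate}\itemsep0pt
\item compute $\theta$ within $1/(2R)$ of $\pm G^{-1}Y_j$;
\item compute $W\in P-c$ with $\ip{\theta,W}\ge\sigma_{P-c}(\theta)-1$;
\item if $\ip{\theta,W}>2N^{10}$, move $c$ to a grid point within $r/N$ of $c+W/N$, and restart Step 2.
\end{enumerate}
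\item Return the list $a_0:=c$ and $a_j:=c+Y_j$, $1\le j\le J$.
\end{enumerate}
\hrule
\caption{Computing a spanning list}\label{fig:span}
\end{figure}

\begin{lemma}\label{lem:span}
Let $\omega$ be good. For every $P\in\cP$, \textsc{Span} is lean, and its output satisfies
\[
a_0,\dots,a_J\in P\subset N^{11}\conv\{\pm a_0,\dots,\pm a_J\}.
\]
\end{lemma}
\begin{proof}
Suppose that $(P,c)$ is admissible. By \eqref{eq:good}, $G\succeq N^{-16}r^2I$. Thus Steps 2(a) and 2(b) are lean by Lemmas~\ref{lem:solve} and~\ref{lem:polar}(b). Put $\theta_j:=G^{-1}Y_j$. The numbers $\ip{\theta_j,Y_l}$ are the entries of an orthogonal projection matrix, so they are at most $1$ in absolute value. By \eqref{eq:good}, $|\ip{\theta_j,\cdot}|\le N^8$ on $Q_c$.

If Step 2(c) moves $c$, then $|\ip{\theta_j,W}|\ge N^{10}$, and so $\norm{W}_{Q_c}\ge N^2\ge4N$. Lemma~\ref{lem:volume} shows that the move doubles $\vol Q_c$ and multiplies its inradius by at least $1-3/N$. Initially $Q_c\supset2r\B$, so admissibility persists for at least $N/8$ moves. Since $Q_c\subset2R\B$, the volume can double at most $d\log_2(R/r)\le N/100$ times. Therefore \textsc{Span} stops, and it is lean.

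When it stops, every $u\in P-c$ satisfies $|\ip{\theta_j,u}|\le2N^{10}+2\le3N^{10}$ for all $j$. Moreover, $u=GG^{-1}u=\sum_j\ip{\theta_j,u}Y_j$. Substituting $Y_j=a_j-a_0$ gives $P\subset(1+6JN^{10})\conv\{\pm a_j\}$, and $1+6JN^{10}\le N^{11}$.
\end{proof}

\subsection{Convergence properties of LMCC}\label{sec:outer}
Put $\Gamma:=qN^{13}$, and let $\delta$ be the largest power of two with $\delta\le2^{-L}/(8\Gamma)$. The state of LMCC is a pair $(x,t)$. The point $x$ lies on a fixed grid of short vectors with covering radius at most $2^{-L}\delta/(2N)$, and the level $t$ lies in $\delta\Z$. A state is \emph{valid} if $F(x)+\delta/2\le t\le2^{L+2}$. There are $2^{\cO(dL)}$ valid states.

For a valid state, define
\[
D_i:=C_i+t\B-(A_ix-b_i),\qquad P_i:=D_i^\circ,\qquad V:=\conv\bigcup_iA_i^TP_i.
\]
Since $\frac\delta2\B\subset D_i\subset2^{L+4}\B$, we have $2^{-L-4}\B\subset P_i\subset\frac2\delta\B$. By Lemma~\ref{lem:polar}(a), $P_i$ is projectable. We let $\cP$ consist of the sets $P_i$ for all $i$ and all valid states. This family does not depend on the seed.

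Since $D_i=P_i^\circ$, the level set of $F$, seen from $x$, is
\[
S:=\{h:F(x+h)\le t\}=\{h:\sigma_V(h)\le1\}.
\]
Put $Q:=S\cap(-S)$. The function $F$ is $2^L$-Lipschitz, so
\begin{equation}\label{eq:Qbounds}
2^{-L-1}\delta\,\B\subset Q\subset S\subset2^{L+4}\B.
\end{equation}

Let $v_1,\dots,v_M\in V$ be the vectors $A_i^Ta$, where $a$ runs through the list $\textsc{Span}(P_i,\omega)$ and $1\le i\le q$. We append zero vectors to make $M$ a power of two, so that $M\le2q(J+1)\le qN/24$. Define
\[
H:=\sum_{l=1}^Mv_lv_l^T,\qquad \bar v:=\frac1M\sum_{l=1}^Mv_l\in V.
\]
For good $\omega$, Lemma~\ref{lem:span} gives $V\subset N^{11}\conv\{\pm v_l\}$, and hence $\sigma_V(h)\le N^{11}\norm{h}_H$ for all $h$. With \eqref{eq:Qbounds}, this shows that $H\succeq2^{-\cO(L)}I$, and that
\begin{equation}\label{eq:Vbound}
\norm{a}_{H^{-1}}\le N^{11}\qquad\text{for all }a\in V.
\end{equation}
Each entry of $H$ is short and is computed by a deterministic lean procedure. LMCC and its subroutine \textsc{Direction} are displayed in Figure~\ref{fig:lmcc}.

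\begin{figure}[ht]
\hrule\smallskip
\textbf{Procedure} $\textsc{Direction}(x,t,\omega)$
\smallskip\hrule
\begin{enumerate}\itemsep0pt
\item Set $w\gets0$. Repeat $T:=q^2N^{26}$ times:
\begin{enumerate}\itemsep0pt
\item compute $h$ within $2^{-L}\delta/8$ of $-H^{-1}w$;
\item compute $a\in V$ with $\ip{a,h}\ge\sigma_V(h)-1$, and put $u:=a+\bar v/(4N)$;
\item if $\ip{u,h}<-1$, return $Y:=4Nh/\ip{\bar v,-h}$; otherwise set $w\gets w+u$.
\end{enumerate}
\item Return ``central''.
\end{enumerate}
\hrule\smallskip
\textbf{Algorithm LMCC}
\smallskip\hrule
\begin{enumerate}\itemsep0pt
\item Draw the seed $\omega$. Set $x\gets0$ and $t\gets2^{L+2}$.
\item While $\textsc{Direction}(x,t,\omega)$ returns a vector $Y$, move $x$ to a grid point within $2^{-L}\delta/(2N)$ of $x+Y/N$.
\item Compute an integer $\kappa$ with $|t-F(x)-\kappa\delta|\le\delta$.
\item If $\kappa\le3$, return $x$. Otherwise set $t\gets t-(\kappa-2)\delta$ and go to Step 2.
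\end{enumerate}
\hrule
\caption{Linear-memory algorithm for conic convex programming}\label{fig:lmcc}
\end{figure}

\begin{lemma}\label{lem:direction}
Let $\omega$ be good and let $(x,t)$ be valid. Then \textsc{Direction} is lean. If it returns a vector $Y$, then $Y\in S$ and $\norm{Y}_Q\ge4N$. If it returns ``central'', then $-S\subset\Gamma S$.
\end{lemma}
\begin{proof}
Step 1(a) is lean by Lemma~\ref{lem:solve}. For Step 1(b), apply Lemma~\ref{lem:polar}(b) to each $P_i$ with $\theta=A_ih$, and keep the best result. The vector $w$ is a sum of at most $T$ short vectors, so it is short.

Suppose that a vector is returned, and put $\beta:=\ip{\bar v,-h}$. Then
\[
0\le\sigma_V(h)\le\ip{a,h}+1<\beta/(4N).
\]
Thus $\beta>0$ and $\sigma_V(Y)<1$, so $Y\in S$. Also $\norm{Y}_Q\ge\sigma_V(-Y)\ge\ip{\bar v,-Y}=4N$.

Now suppose that all $T$ iterations are completed. In each one, $\norm{u}\le2^{L+2}/\delta$, so the accuracy in Step 1(a) gives $\ip{u,H^{-1}w}\le\frac12-\ip{u,h}\le\frac32$. By \eqref{eq:Vbound},
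\[
\norm{w+u}_{H^{-1}}^2\le\norm{w}_{H^{-1}}^2+3+4N^{22}.
\]
Therefore the final average $e:=w/T$ satisfies
\[
\norm{e}_{H^{-1}}\le\frac{3N^{11}}{\sqrt T}\le\frac1{8NM}.
\]
Moreover, $e=\bar a+\bar v/(4N)$ for some $\bar a\in V$.

Take any $h\in S$, and again put $\beta:=\ip{\bar v,-h}$. Since $\ip{v_l,h}\le1$ for all $l$,
\[
\norm{h}_H\le\sum_l|\ip{v_l,h}|\le\sum_l\big(2-\ip{v_l,h}\big)=M(2+\beta).
\]
It follows that
\[
\frac{\beta}{4N}=\ip{\bar a,h}-\ip{e,h}\le1+\frac{2+\beta}{8N},
\]
and so $\beta\le8N+2$. Hence $\sigma_V(-h)\le N^{11}\norm{h}_H\le N^{11}M(8N+4)\le\Gamma$.
\end{proof}

\begin{theorem}\label{thm:core}
Consider problem \eqref{eq:core}, under the conditions stated there. LMCC uses $(dqL)^{\cO(1)}$ oracle calls and bit operations and $\cO(dL)$ bits of memory. With probability at least $1-2^{-dL}$, it returns $x$ with $F(x)\le F^*+2^{-L}$.
\end{theorem}
\begin{proof}
We abort any run that exceeds the resource bounds proved below or meets an undefined step. By Lemma~\ref{lem:seed}, it then suffices to analyze a run with a good seed.

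We claim that $t-F(x)\ge\delta$ whenever Step 2 is entered. This holds initially, because $F(0)\le2^{L+1}$. Consider a move from a valid state. Since $F(x+Y)\le t$, convexity and the Lipschitz bound show that the new point $x'$ satisfies
\[
t-F(x')\ge(1-1/N)(t-F(x))-\delta/(2N)\ge(1-2/N)(t-F(x)).
\]
Thus the state stays valid for at least $N/8$ moves. By \eqref{eq:Qbounds}, the rounding error lies in $Q/N$. Lemmas~\ref{lem:volume} and~\ref{lem:direction} therefore show that each move doubles $\vol Q$. By \eqref{eq:Qbounds} again, this can happen only $\cO(dL)\le N/100$ times. Hence Step 2 ends in a valid state with $-S\subset\Gamma S$. The update in Step 4 leaves $t-F(x)\ge\delta$, which proves the claim.

Let $x^*$ minimize $F$. At the end of Step 2 we have $x^*-x\in S$, so $F(x-(x^*-x)/\Gamma)\le t$. By convexity, $F(x)\le(\Gamma t+F^*)/(\Gamma+1)$, that is,
\begin{equation}\label{eq:gap}
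t-F^*\le(\Gamma+1)(t-F(x)).
\end{equation}
If $\kappa\le3$, this gives $F(x)-F^*\le4(\Gamma+1)\delta\le2^{-L}$. If $\kappa\ge4$, then $t$ decreases by $(\kappa-2)\delta\ge\frac25(t-F(x))$. By \eqref{eq:gap}, $t-F^*$ is then multiplied by at most $1-1/(5\Gamma)$. Since $\delta\le t-F^*\le2^{L+2}$ throughout, Step 4 is executed $\cO(\Gamma L)$ times.

The subroutines are nested to a bounded depth. \textsc{Direction} solves systems in $H$, whose entries come from \textsc{Span}. In turn, \textsc{Span} solves systems in $G$, whose entries come from \textsc{Sample}, and \textsc{Sample} projects onto $P_i$ by projecting onto $C_i$. Each level has polynomial overhead and holds $\cO(dL)$ bits. The iterates $x$ and $c$ are rounded to fixed grids, so the required precision does not grow during the run.
\end{proof}

\subsection{Complexity of conic convex programs}\label{sec:conic}
We return to $(P)$. From now on, $\epsilon\in(0,\frac12]$ and $L:=\lceil\log_2((n+m)\Omega/\epsilon)\rceil$. We may round $\Omega$ up to a power of two. If $y^*$ is a KKT point, then $\ip{y^*,s}\ge-\norm{y^*}\,d_\cK(s)$ for all $s$. This gives the standard lower bound
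\begin{equation}\label{eq:lower}
p(x)\ge p^*-\norm{y^*}\,d_\cK(Ax-b)\qquad(x\in\chi).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold, and let $\gamma$ be affine. There is a randomized algorithm that, with probability at least $1-\epsilon$, computes an $\epsilon$-solution $\hat x$ of $(P)$. It uses $(nmL)^{\cO(1)}$ oracle calls and bit operations and $\cO((n+\bar m)L)$ bits of memory. If $(P)$ has a KKT point of norm at most $\Omega$, then $|p(\hat x)-p^*|\le\epsilon$.
\end{theorem}
\begin{proof}
Dropping a constant, write $\gamma(x)=\ip{f,x}$. Then $|p|\le2\Omega^2$ on $\chi$. For $\zeta\in[-2\Omega^2,2\Omega^2]$, consider the following $q+2$ conditions on $(x,u)\in\R^{n+1}$:
\begin{align*}
(x,u)&\in E:=\{(x,u):x\in\chi,\ \rho(x)\le u\le2\Omega\},\\
A_ix-b_i&\in\cK_i\cap2\Omega^2\B\qquad(1\le i\le q),\\
u+\ip{f,x}-\zeta&\in[-4\Omega^2,0].
\end{align*}
All these sets are projectable. For $E$, apply Lemma~\ref{lem:constraint} with $X=\chi\times[-\Omega,2\Omega]$ and $g(x,u)=\rho(x)-u$. The subproblem in that lemma splits into \eqref{eq:prox} and a projection onto an interval. The projection onto $\cK_i\cap2\Omega^2\B$ is the projection onto $\cK_i$ followed by the projection onto the ball.

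Let $\delta$ be the largest power of two with $\delta\le\epsilon/(20q\Omega^2)$. Round $A$, $b$ and $f$ to $\cO(L)$ binary places, so that each left-hand side above changes by at most $\delta$ on $E$ and is $3\Omega$-Lipschitz. Let $F_\zeta$ be the resulting function \eqref{eq:core}, in dimension $d=\max\{n+1,\bar m\}$. Run LMCC with a sufficiently large constant multiple of $L$ as its precision parameter. It minimizes $F_\zeta$ to within $\delta$. Evaluate $F_\zeta$ at the output to within $\delta$, and \emph{accept} $\zeta$ if the result is at most $3\delta$.

Suppose $\zeta\ge p^*$, and let $x^*$ solve $(P)$. The point $(x^*,\rho(x^*))$ satisfies the exact conditions, so $\min F_\zeta\le\delta$. Thus $\zeta$ is accepted whenever LMCC succeeds. Bisect on $\zeta$, using a fresh seed for each run and keeping the output for the smallest accepted value. There are $\cO(L)$ runs, and they all succeed with probability at least $1-\epsilon$. We then obtain $\zeta\le p^*+\delta$ and a point $(x,u)$ with $F_\zeta(x,u)\le4\delta$.

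Output $x$, and let $(\hat x,\hat u):=\Pi_E(x,u)$. Then $\hat x\in\chi$ and $\norm{x-\hat x}\le4\delta\le\epsilon$. At $(\hat x,\hat u)$, each exact condition is violated by a distance of at most $4\delta+12\Omega\delta+\delta\le17\Omega\delta$. Hence
\[
p(\hat x)\le\hat u+\ip{f,\hat x}\le p^*+18\Omega\delta\le p^*+\epsilon,\qquad d_\cK(A\hat x-b)\le17\sqrt q\,\Omega\delta\le\epsilon/\Omega.
\]
The last claim follows from \eqref{eq:lower}.
\end{proof}

For general $\gamma$, we use Theorem~\ref{thm:main} to carry out the steps of an accelerated proximal gradient method. We need the following result of Schmidt, Le Roux and Bach~\cite[Proposition~2]{SLB11}. Let $\gamma$ be convex with an $\bar L$-Lipschitz gradient, let $\psi$ be proper, closed and convex, and let $x^*$ minimize $\Phi:=\gamma+\psi$. Put $y_0=x_0$ and $y_j=x_j+\frac{j-1}{j+2}(x_j-x_{j-1})$. Suppose that $x_j$ minimizes
\begin{equation}\label{eq:step}
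\psi(x)+\tfrac{\bar L}2\norm{x-z_j}^2,\qquad z_j:=y_{j-1}-\big(\nabla\gamma(y_{j-1})+e_j\big)/\bar L,
\end{equation}
to within $\epsilon_j$. Then
\begin{equation}\label{eq:slb}
\Phi(x_k)-\Phi(x^*)\le\frac{2\bar L}{(k+1)^2}\bigg(\norm{x_0-x^*}+2\sum_{j=1}^kj\Big(\frac{\norm{e_j}}{\bar L}+\sqrt{\frac{2\epsilon_j}{\bar L}}\Big)+\Big(\frac2{\bar L}\sum_{j=1}^kj^2\epsilon_j\Big)^{1/2}\bigg)^2.
\end{equation}

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{asp} hold, and suppose that $(P)$ has a KKT point of norm at most $\Omega$ and that $L_\gamma$ is known. With probability at least $1-\epsilon$, one can compute an $\epsilon$-solution $\hat x$ with $|p(\hat x)-p^*|\le\epsilon$. The algorithm uses $k=\cO(1+\Omega\sqrt{L_\gamma/\epsilon})$ evaluations of $\nabla\gamma$, $k\,(nmL)^{\cO(1)}$ other oracle calls and bit operations, and $\cO((n+m)L)$ bits of memory.
\end{theorem}
\begin{proof}
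Let $\psi(x):=\rho(x)+2\Omega\,d_\cK(Ax-b)$ on $\chi$, and $\psi:=+\infty$ elsewhere. By \eqref{eq:lower}, $\Phi(x)\ge p^*+\Omega\,d_\cK(Ax-b)$, and $\min\Phi=p^*$. It therefore suffices to compute a point within $\epsilon$ of some $\hat x$ with $\Phi(\hat x)\le p^*+\epsilon$.

Let $\bar L$ be the least power of two with $\bar L\ge\max\{L_\gamma,\epsilon/\Omega^2\}$. Put $k:=\lceil8\Omega\sqrt{\bar L/\epsilon}\rceil$ and $x_0:=\Pi_\chi(0)$. Step \eqref{eq:step} is equivalent to
\[
\min\big\{\rho(x)+\tfrac{\bar L}2\norm{x-z_j}^2+2\Omega\norm{s}:\ Ax-s-b\in\cK,\ x\in\chi,\ \norm{s}\le2\Omega^2\big\}.
\]
This is a feasible instance of $(P)$ with no smooth term, and its data are bounded by $(2\Omega/\epsilon)^{\cO(1)}$. Its proximal problem splits into a rescaled instance of \eqref{eq:prox} and an explicit radial shrinkage of $s$.

Apply Theorem~\ref{thm:main} to it with accuracy $\delta$. The result is a stored vector within $\delta$ of a point $x_j\in\chi$ that solves \eqref{eq:step} with $\epsilon_j\le(1+2\Omega)\delta$. We compute $z_{j+1}$ from the stored vectors, rounding to accuracy $\delta$. The map $y\mapsto y-\nabla\gamma(y)/\bar L$ is nonexpansive, so this amounts to an error $\norm{e_{j+1}}=\cO(\bar L\delta)$.

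Take $\delta=(\epsilon/2\Omega)^a$ for a sufficiently large constant $a$. Then the expression in the large parentheses in \eqref{eq:slb} is at most $3\Omega$, so $\Phi(x_k)\le p^*+\epsilon$. The total failure probability is at most $k\delta\le\epsilon$, and $\log(1/\delta)=\cO(L)$.
\end{proof}

\section{Conclusion}
Feasible, bounded conic convex programs whose cone and objective are given by projection and proximal oracles can be solved in randomized polynomial time, with no more memory, up to a constant factor, than a first-order method uses. For these oracles, the $1/\epsilon$ complexity of augmented Lagrangian methods is not forced by their small storage. The reason is that projections can regenerate a preconditioner from a seed as short as one iterate.

Three questions remain. Can the exponents be reduced enough to give a useful algorithm? Can the randomness be removed? And does a polynomial bound hold in the same memory when $\gamma$ is accessible only through its gradient?

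\appendix
\section{Proofs of technical results}

\subsection*{Proof of Lemma~\ref{lem:solve}}
Scale $G$ and $w$ so that their entries are integers of $\cO(L)$ bits. By Cramer's rule, each coordinate of $G^{-1}w$ is a ratio of two determinants. By Hadamard's inequality, these have $\cO(dL)$ bits. We treat one coordinate at a time and keep $\cO(L)$ bits of each ratio. It therefore suffices to compute the determinant of such an integer matrix $Z$ by a lean procedure.

Let $\ell>d$ be a prime of $\cO(L)$ bits. Compute the traces of $Z,Z^2,\dots,Z^d$ modulo $\ell$ by repeatedly applying $Z$ to one coordinate vector at a time. This stores $\cO(d)$ residues. Newton's identities, which divide only by $1,\dots,d$, then give $\det Z$ modulo $\ell$.

Do this for the first $\cO(dL)$ primes above $d$, whose product exceeds twice the Hadamard bound. Combine the residues one at a time by the Chinese remainder theorem, stopping as soon as the modulus exceeds twice that bound. The running residue and modulus have $\cO(dL)$ bits. \qed

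\subsection*{Proof of Lemma~\ref{lem:constraint}}
Slater's condition gives a multiplier $\lambda^*\in[0,\Lambda]$, where $\Lambda:=2^{3B+1}$, such that $x(\lambda^*)$ is the desired projection. Write $\varphi(\lambda):=g(x(\lambda))$. Then $\varphi(\lambda^*)\le0$, with equality if $\lambda^*>0$. Adding the strong convexity inequalities at $x(\lambda)$ and $x(\lambda')$ gives
\begin{equation}\label{eq:mono}
\norm{x(\lambda)-x(\lambda')}^2\le(\lambda'-\lambda)\big(\varphi(\lambda)-\varphi(\lambda')\big).
\end{equation}

Bisect $[0,\Lambda]$ according to the sign of $\varphi$, evaluated to within $\eta:=2^{-5B-10}$. We obtain an interval $[\lambda_-,\lambda_+]$ of length at most $\eta$ with two properties: either $\lambda_-=0$ or $\varphi(\lambda_-)\ge-\eta$, and either $\lambda_+=\Lambda$ or $\varphi(\lambda_+)\le\eta$. By \eqref{eq:mono}, any two points $x(\lambda)$ with $\lambda$ in this interval are within $\sqrt{\Lambda\eta}$ of each other.

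If $\lambda^*>\lambda_+$, then $\varphi(\lambda^*)=0$, and \eqref{eq:mono} gives $\norm{x(\lambda_+)-x(\lambda^*)}^2\le\Lambda\eta$. If $\lambda^*<\lambda_-$, it gives $\norm{x(\lambda_-)-x(\lambda^*)}^2\le\Lambda\eta$. In every case, $\norm{x(\lambda_+)-x(\lambda^*)}\le2\sqrt{\Lambda\eta}\le2^{-B-1}$. We return $x(\lambda_+)$, computed to within $2^{-B-1}$. \qed

\subsection*{Proof of Lemma~\ref{lem:polar}}
(a) The set $D$ is projectable, because
\[
\Pi_D(z)=\Pi_C(z+s)+\Pi_{t\B}\big(z+s-\Pi_C(z+s)\big)-s.
\]
Apply Lemma~\ref{lem:constraint} with $g=\sigma_D-1$, where $X$ is a ball of radius $2^{\cO(L)}$ about the origin that contains $z$ and $D^\circ$. Note that $g(0)=-1$. By Moreau's identity, the unconstrained minimizer of $\frac12\norm{a-z}^2+\lambda\sigma_D(a)$ is
\[
a(\lambda)=z-\lambda\Pi_D(z/\lambda).
\]
Since $0\in D$, we have $\norm{a(\lambda)}\le\norm{z}$, so $a(\lambda)\in X$. This vector is normal to $D$ at $\Pi_D(z/\lambda)$, and hence $\sigma_D(a(\lambda))=\ip{a(\lambda),\Pi_D(z/\lambda)}$. Both quantities needed in Lemma~\ref{lem:constraint} are thus obtained from one projection onto $D$.

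(b) Let $r\B\subset S\subset R\B$, where $r$ and $R$ are short powers of two. The point $a^*:=\Pi_S(R^2\theta)$ maximizes $\ip{\theta,a}-\norm{a}^2/(2R^2)$ over $S$, so $\ip{\theta,a^*}\ge\sigma_S(\theta)-\frac12$. Choose a short power of two $\eta<1$ with $\eta\norm{\theta}(R+r)\le\frac12$. Compute $\tilde a$ within $\eta r$ of $a^*$, and return $a:=(1-\eta)\tilde a$. Then $a\in(1-\eta)S+\eta r\B\subset S$. Since $\norm{a-a^*}\le\eta(R+r)$, we also have $\ip{\theta,a}\ge\sigma_S(\theta)-1$. \qed

\end{document}
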